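# Unknown Random Projections Identify a Smooth Manifold with 4K+1 Measurements per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of many sensors applies its own random orthoprojector from $\mathbb R^N$ to $\mathbb R^M$ to its own batch of independent samples from a compact $C^\infty$ manifold of dimension $K$. The projectors are never revealed. We prove that if $M\ge 4K+1$, the laws of the recorded batches, taken over all batch sizes, determine the sampling distribution up to an orthogonal transformation of $\mathbb R^N$. No genericity is assumed. Among connected real-analytic manifolds sampled with full support, batches of size $O(K^2)$ already determine the manifold. Under uniform bounds on all derivatives, the numbers of sensors and samples needed for a given accuracy are independent of $N$, although our bounds on them are not explicit. The underlying theorem allows dependent samples within a batch, and in that form it fails for $M\le 2K-2$. For independent samples, we show that $M$ must grow at least like $\sqrt K$.

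## 1 Background

Consider data lying on a compact $K$-dimensional manifold $\mathcal M\subset\mathbb R^N$, and let $\Phi$ be a random orthoprojector, that is, a uniformly distributed $M\times N$ matrix with orthonormal rows. Hegde, Wakin and Baraniuk [1] showed that dimension estimation and Isomap can be carried out on the projected data. Their learner uses only the measurements and never needs to know $\Phi$.

Their analysis rests on the stable embedding theorem of [2], later sharpened in [3, 4]. For accuracy $\epsilon$, it asks for $M$ of order $K/\epsilon^2$ times logarithmic factors involving the volume and the condition number. Some dependence on these two quantities is unavoidable for any stable embedding [5]. Moreover, one matrix cannot reveal the geometry exactly, since a deformation of $\mathcal M$ along $\ker\Phi$ leaves every measurement unchanged.

That obstacle disappears when different samples are measured by different matrices, provided the matrices are known. This follows from the Cramér–Wold theorem, and [6] gives conditions for low-dimensional models and finitely many matrices. When the matrices are unknown, the problem becomes one of tomography with unknown viewing directions. The uniqueness results we know of concern projections onto hyperplanes [7] or generic objects [8–10]. The usual device of common lines is unavailable for $M\le N/2$, because two random row spaces then meet only at the origin.

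In this paper, we show that $4K+1$ unknown random measurements per sample determine every compact smooth $K$-manifold, together with its sampling distribution, up to an orthogonal map. Section 2 proves this. Section 3 shows that the manifold can be estimated from an amount of data that does not depend on $N$. Section 4 gives lower bounds on $M$.

## 2 Identification

A sensor receives a random batch $X=(x_1,\dots,x_n)\in\mathbb R^{N\times n}$, draws $\Phi$ independently of $X$, and reports only $\Phi X$. Sensors act independently, so many sensors reveal the law of $\Phi X$.

Rotating the batch does not change this law. The most we can hope to learn is therefore the law of the Gram matrix $G=X^TX$. This is exactly what we would learn from uncompressed batches, each shown in a random orientation.

Throughout, $K\ge1$, $M\le N$, and "smooth" means $C^\infty$. A *$K$-model* is a subset of $\mathbb R^N$ covered by countably many smooth images of open subsets of $\mathbb R^K$. Examples include smooth submanifolds of dimension at most $K$, the set of $K$-sparse vectors, and the range of a ReLU network with $K$ inputs.

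### 2.1 Result

**Theorem 2.1** *Let $X$ and $X'$ be bounded random $N\times n$ matrices whose columns lie almost surely in $K$-models. The two models may differ, and the columns may be dependent. Suppose*

$$M\ge 4K+1. \tag{1}$$

*If $\Phi X$ and $\Phi X'$ have the same law, then so do $X^TX$ and $X'^TX'$.*

The batch size $n$ is arbitrary. Each sensor sees a Gram matrix of rank at most $M$, yet the law of the true Gram matrix, whose rank may be far larger, is determined. For independent samples we obtain the following.

**Theorem 2.2** *Let $\mu$ be a probability measure carried by a compact smooth $K$-dimensional submanifold of $\mathbb R^N$, and let $\mu'$ be any probability measure on $\mathbb R^N$. Let $X$ and $X'$ have independent columns with laws $\mu$ and $\mu'$. If (1) holds and $\Phi X$ and $\Phi X'$ have the same law for every $n$, then $\mu'=U_*\mu$ for some $U\in O(N)$.*

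*The same conclusion holds if instead $\mu$ and $\mu'$ are both carried by bounded $K$-models.*

When $\mu$ has full support, the measurements thus determine the topology, the geodesic distances and the extrinsic shape of the manifold exactly. Condition (1) does not involve $N$, the volume or the condition number. For analytic manifolds, the batch size can also be bounded in terms of $K$ alone.

**Theorem 2.3** *Let the supports of $\mu$ and $\mu'$ be compact connected real-analytic $K$-dimensional submanifolds $\mathcal M$ and $\mathcal M'$ without boundary. Suppose (1) holds, and independent batches of one size $n\ge 3K^2+K+3$ give $\Phi X$ and $\Phi X'$ the same law. Then $\mathcal M'=U\mathcal M$ for some $U\in O(N)$.*

All three theorems remain true if independent Gaussian noise of known variance is added to the measurements, since this multiplies their characteristic function by a known nonzero factor.

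### 2.2 Proof

We first show that the sensors reveal the laws of the linear functionals of $G$ of rank at most $M$, including the indefinite ones. In particular, they reveal the law of $GA$ for every fixed $n\times 2K$ matrix $A$. We then show that, for generic $A$, the product $GA$ determines $G$ up to a set of Hausdorff dimension zero. One more measurement removes that ambiguity.

We write $\mathrm{Sym}(n)$ for the real symmetric matrices and $\langle A,B\rangle=\operatorname{tr}A^TB$.

#### 2.2.1 What the sensors reveal

Let $\Gamma$ be an $M\times N$ matrix of independent standard Gaussians, independent of the data. The characteristic function of $\Gamma X$ is

$$\mathbb E\,e^{i\langle Z,\Gamma X\rangle}=\mathbb E\,e^{-\langle Z^TZ,\,G\rangle/2},\qquad Z\in\mathbb R^{M\times n}. \tag{2}$$

So the question is one of identifying a mixture of Gaussians. Finite mixtures are always identifiable [11], but continuous mixtures in general are not.

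**Lemma 1** For bounded $X,X'$ with Gram matrices $G,G'$, the following are equivalent.

- (i) $\Phi X$ and $\Phi X'$ have the same law.
- (ii) $\Gamma X$ and $\Gamma X'$ have the same law.
- (iii) $\langle\Lambda,G\rangle$ and $\langle\Lambda,G'\rangle$ have the same law for every $\Lambda\in\mathrm{Sym}(n)$ of rank at most $M$.

*Proof:* In the polar decomposition $\Gamma=(\Gamma\Gamma^T)^{1/2}\Phi$, the two factors are independent and $\Phi$ is a random orthoprojector. Hence (i) implies (ii), even without boundedness.

Assume (ii). Replace $Z$ by $tZ$ in (2) and expand in $t$. This gives

$$\mathbb E\langle Z^TZ,G\rangle^k=\mathbb E\langle Z^TZ,G'\rangle^k\quad\text{for all }k. \tag{3}$$

Both sides are polynomials in $Z$, so (3) also holds for complex $Z$. Every real symmetric $\Lambda$ of rank at most $M$ equals $Z^TZ$ for some complex $M\times n$ matrix $Z$. Bounded random variables are determined by their moments, so (iii) follows.

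Assume (iii), and fix a real $Z$. Every linear functional of $ZGZ^T$ has the form $\langle Z^TBZ,G\rangle$ with $B\in\mathrm{Sym}(M)$. By Cramér–Wold, $ZGZ^T$ and $ZG'Z^T$ have the same law. Given $X$, the expectation of $e^{i\langle Z,\Phi X\rangle}$ is an $O(N)$-invariant function of $XZ^T$, and hence a function of $ZGZ^T$. This gives (i). ∎

#### 2.2.2 The linearized problem

For a subspace $\mathcal D\subset\mathrm{Sym}(n)$ and $I\subset\{1,\dots,n\}$, let $\mathcal D_I$ be the space of $I\times I$ submatrices of elements of $\mathcal D$. The proof of the next lemma adapts the removal of a vertex of low degree, used for matrix completion on graphs in [12], to subspaces that need not be spanned by individual entries.

**Lemma 2** Suppose $\dim\mathcal D_I\le K|I|$ for every $I$. Then, for almost every $A\in\mathbb R^{n\times 2K}$, the map $\delta\mapsto\delta A$ is injective on $\mathcal D$.

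*Proof:* Injectivity means that some minor, which is a polynomial in $A$, is nonzero. It therefore suffices to find one such $A$. We use induction on $n$. For $n=1$, any nonzero $A$ works.

Let $Q_j$ be the space of elements of $\mathcal D$ that vanish outside row $j$ and column $j$. The restriction of $Q_j$ to $\{1,\dots,j\}$ lies in the kernel of the surjection $\mathcal D_{\{1,\dots,j\}}\to\mathcal D_{\{1,\dots,j-1\}}$. The same holds with the indices in reverse order. An element of $Q_j$ is determined by its restrictions to $\{1,\dots,j\}$ and $\{j,\dots,n\}$. Therefore

$$\dim Q_j\le\big(\dim\mathcal D_{\{1,\dots,j\}}-\dim\mathcal D_{\{1,\dots,j-1\}}\big)+\big(\dim\mathcal D_{\{j,\dots,n\}}-\dim\mathcal D_{\{j+1,\dots,n\}}\big).$$

Summing over $j$ gives $\sum_j\dim Q_j\le 2\dim\mathcal D\le 2Kn$. After relabeling, we may assume $\dim Q_n\le 2K$.

For $\delta\in Q_n$, let $q(\delta)$ be the row vector formed by the first $n-1$ entries of its last row. Choose $A_0\in\mathbb R^{(n-1)\times 2K}$ such that multiplication by $A_0$ is injective on both $\mathcal D_{\{1,\dots,n-1\}}$ and $q(Q_n)$. Almost every $A_0$ qualifies, by induction and because $\dim q(Q_n)\le 2K$.

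Let $A$ be $A_0$ with a zero row appended, and suppose $\delta A=0$ with $\delta\in\mathcal D$. The first $n-1$ rows force $\delta\in Q_n$. The last row then forces $q(\delta)=0$. So $\delta$ is a multiple of $E=e_ne_n^T$. If $E\notin\mathcal D$, we are done.

If $E\in\mathcal D$, then $\dim q(Q_n)\le 2K-1$, so there is a row vector $\alpha\in\mathbb R^{2K}$ outside $q(Q_n)A_0$. Put $A_t=A+te_n\alpha$ and $\mathcal D^0=\{\delta\in\mathcal D:\delta_{nn}=0\}$. As $t\to0$, the linear maps

$$\mathcal D^0\times\mathbb R\ni(\delta,s)\longmapsto\big(\delta+(s/t)E\big)A_t$$

converge to $(\delta,s)\mapsto\delta A+se_n\alpha$. This limit is injective. Indeed, if it vanishes, the first $n-1$ rows give $\delta\in Q_n$. The last row gives $q(\delta)A_0+s\alpha=0$, so $s=0$ and $\delta=0$. Since $\mathcal D=\mathcal D^0\oplus\mathbb RE$, the matrix $A_t$ works for all small $t\ne0$. ∎

#### 2.2.3 From tangent spaces to measures

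Let $\Omega_1,\dots,\Omega_n\subset\mathbb R^K$ be open. Call a smooth map $F:\Omega_1\times\dots\times\Omega_n\to\mathrm{Sym}(n)$ *pairwise* if each entry $F_{ij}(u)$ depends only on $u_i$ and $u_j$.

We use the following form of Sard's theorem [13, 3.4.3]: under a $C^\infty$ map, the image of the set where the differential vanishes has Hausdorff dimension zero. The last step below is a variant of the almost-sure injectivity argument in [14].

**Lemma 3** Let $\pi,\pi'$ be probability measures on $\mathrm{Sym}(n)$, carried by the images of countably many pairwise maps. Suppose $\langle\Lambda,G\rangle$ has the same law under $\pi$ and $\pi'$ for every $\Lambda\in\mathrm{Sym}(n)$ of rank at most $4K+1$. Then $\pi=\pi'$.

*Proof:* **Step 1: choosing $A$.** For one of the given maps $F$, call a point $u$ *regular for $A$* if $\delta\mapsto\delta A$ is injective on the range of $dF_u$. The $I\times I$ block of $F$ depends on only $K|I|$ variables, so this range satisfies the hypothesis of Lemma 2. Hence every $u$ is regular for almost every $A\in\mathbb R^{n\times 2K}$.

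Let $W$ be the set of all pairs $(F(u),A)$ with $F$ in the given family and $u$ regular for $A$. Regularity means that $\operatorname{rank}dF_u\le r\le\operatorname{rank}d(FA)_u$ for some $r$. This is a finite union of locally closed conditions, so $W$ is $\sigma$-compact. By Fubini's theorem, we can fix $A$ such that $W_A=\{G:(G,A)\in W\}$ has full measure under both $\pi$ and $\pi'$.

**Step 2: the fibers are small.** We claim that, for every $b$, the set

$$Z_b=\{G\in W_A:GA=b\}$$

has Hausdorff dimension zero.

Let $u$ be regular for $A$, with $F(u)A=b$ and $\operatorname{rank}dF_u=r$. Choose $r$ entries of $FA$ whose differentials are independent at $u$. The points where these differentials are independent and these entries agree with those of $b$ form a smooth submanifold $\mathcal N$ containing $u$. Its tangent space at $u$ contains $\ker dF_u$ and has the same dimension, so the two are equal. Thus the differential of $F|_{\mathcal N}$ vanishes at $u$.

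For fixed $b$, the submanifold $\mathcal N$ depends only on $F$ and the choice of entries. There are countably many possibilities, and Sard's theorem proves the claim.

**Step 3: conditioning.** For $c\in\mathbb R^n$, every linear functional of the pair $(GA,\,c^TGc)$ equals $\langle\Lambda,G\rangle$ for some

$$\Lambda=AB^T+BA^T+s\,cc^T.$$

This matrix has rank at most $4K+1$. So the pair has the same law under $\pi$ and $\pi'$.

Disintegrate both measures over the common law of $b=GA$. For almost every $b$, the conditional measures $\pi_b,\pi'_b$ are carried by $Z_b$ and give $c^TGc$ the same law for every rational $c$. By continuity, they do so for every $c$. It remains to prove $\pi_b=\pi_b'$ for such $b$.

**Step 4: the last measurement.** Let $c$ be a standard Gaussian vector. If $\Delta\in\mathrm{Sym}(n)$ has operator norm at least $\eta$, then

$$\Pr\{|c^T\Delta c|\le t\}\le 2\sqrt{t/\eta}. \tag{4}$$

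To see this, diagonalize $\Delta$ and condition on all coordinates except one whose eigenvalue has the largest modulus.

Fix $G\in Z_b$ and $\eta,R>0$. By Step 2, the set $\{H\in Z_b:\|H-G\|\ge\eta\}$ can be covered by balls with centers $H_l$ in the set and radii $t_l$, with $\sum_l\sqrt{t_l}$ arbitrarily small. If $|c|\le R$ and $c^T(H-G)c=0$ for some $H$ in the $l$th ball, then $|c^T(H_l-G)c|\le R^2t_l$. Apply (4) and sum over $l$. Letting $\eta\to0$ and $R\to\infty$ shows that, almost surely, no other $H\in Z_b$ has $c^THc=c^TGc$.

The exceptional pairs $(G,c)$ form a $\sigma$-compact set. By Fubini's theorem, there is a $c$ for which $G\mapsto c^TGc$ is injective on a Borel set of full measure for $\pi_b+\pi'_b$. The two measures have the same image under this map, so they are equal. ∎

The Gram matrix of $n$ points, each in a smooth image of an open subset of $\mathbb R^K$, is a pairwise function of their parameters. Lemmas 1 and 3 therefore prove Theorem 2.1.

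#### 2.2.4 Independent samples

We now prove Theorem 2.2. First suppose that $\mu$ and $\mu'$ are carried by bounded $K$-models. We follow Vershik's proof of Gromov's reconstruction theorem [15].

By Theorem 2.1, the infinite arrays $(\langle x_i,x_j\rangle)$ and $(\langle x'_i,x'_j\rangle)$ have the same law. Couple the two sequences so that these arrays are equal. Almost surely, some orthogonal $U$ satisfies $x_i'=Ux_i$ for all $i$, and the empirical measures converge to $\mu$ and $\mu'$. Hence $\mu'=U_*\mu$. The same argument works in a separable Hilbert space, with $U$ an isometry between the closed spans.

Now let $\mu$ be carried by a compact smooth manifold $\mathcal M$, and let $\mu'$ be arbitrary. We show that $\mu'$ is carried by a bounded $K$-model. The random measures $\Gamma_*\mu$ and $\Gamma_*\mu'$ have the same law, because they are the limits of the empirical measures of $(\Gamma x_i)$ and $(\Gamma x_i')$.

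Write $\Gamma=(\Gamma_0;\gamma)$, where $\gamma$ is the last row. Since $M-1\ge 2K+1$, Whitney's projection argument shows that $\Gamma_0$ embeds $\mathcal M$ for an open set of matrices of full measure. The corresponding measures $\Gamma_*\mu$ form a $\sigma$-compact set $\mathcal A$. Each member of $\mathcal A$ is carried by a graph $\{(y,f(y)):y\in\mathcal N\}$, where $\mathcal N$ is a compact smooth $K$-manifold and $f\in C^\infty(\mathbb R^{M-1})$.

Almost surely $\Gamma_*\mu'\in\mathcal A$. By Fubini's theorem, there are a matrix $\Gamma_0$ and a basis $\gamma_1,\dots,\gamma_N$ with $(\Gamma_0;\gamma_k)_*\mu'\in\mathcal A$ for all $k$. Let $\mathcal N_k,f_k$ describe the corresponding graphs. For $\mu'$-almost every $x$,

$$\Gamma_0x\in\mathcal N_1,\qquad\langle\gamma_k,x\rangle=f_k(\Gamma_0x)\quad(1\le k\le N).$$

Thus $\mu'$ is carried by a smooth image of $\mathcal N_1$. This is a bounded $K$-model, so the first case applies.

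#### 2.2.5 Analytic manifolds

To prove Theorem 2.3, put $k=K^2+1$. We may assume $n=K+3k$. The two Gram laws agree by Theorem 2.1, and so do their supports. Hence every $n$-tuple in $\mathcal M$ has the same Gram matrix as some $n$-tuple in $\mathcal M'$.

Let $V$ and $V'$ be the linear spans of $\mathcal M$ and $\mathcal M'$. Since $V$ contains the tangent spaces of $\mathcal M$, there is $p=(p_1,\dots,p_K)\in\mathcal M^K$ such that $\varphi(x)=(\langle p_i,x\rangle)_{i\le K}$ is a local diffeomorphism at some point. By analyticity and connectedness, it is one on a dense open subset of $\mathcal M$. For $p'\in\mathcal M'^K$, define

$$\mathcal Z_{p'}=\{x\in\mathcal M^3:\operatorname{Gram}(p,x)=\operatorname{Gram}(p',x')\text{ for some }x'\in\mathcal M'^3\}.$$

These are the fibers of a compact subanalytic set, and the products $\mathcal Z_{p'}^k$ cover $\mathcal M^{3k}$. If every fiber had empty interior, the dimension theory of subanalytic sets [16] would give

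$$3Kk\le K^2+k(3K-1),$$

which is false. Fix $p'$ such that $\mathcal Z_{p'}$ has nonempty interior, and set $\varphi'(x')=(\langle p_i',x'\rangle)_{i\le K}$.

By Sard's theorem, there is an interior point $(x_1,x_2,x_3)$ such that $\varphi$ is a local diffeomorphism at each $x_i$ and each $\varphi(x_i)$ is a regular value of $\varphi'$. Since $\mathcal M'$ is compact, for $x$ near $x_i$ the solutions of $\varphi'(x')=\varphi(x)$ are given by finitely many local diffeomorphisms $x\mapsto x'$. Each choice of three such branches satisfies the Gram identity on a closed set. These finitely many sets cover a neighborhood, so one has nonempty interior.

We obtain nonempty open sets $O_i\subset\mathcal M$ and open embeddings $\sigma_i:O_i\to\mathcal M'$ with

$$\langle\sigma_ix,\sigma_jy\rangle=\langle x,y\rangle\qquad(x\in O_i,\ y\in O_j,\ i\ne j). \tag{5}$$

By analyticity, each $O_i$ spans $V$ and each $\sigma_iO_i$ spans $V'$. By (5), a linear relation holds among points of $O_i$ exactly when it holds among their images. So $\sigma_i$ extends to a linear isomorphism $A_i:V\to V'$, with $A_i^*A_j=I$ for $i\ne j$. Then $A_1=A_2=(A_3^*)^{-1}$, and hence $A_1^*A_1=I$.

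Extend $A_1$ to $U\in O(N)$. The compact connected analytic manifolds $U\mathcal M$ and $\mathcal M'$ share an open piece, so they coincide.

## 3 Estimation

Suppose now that there are $S$ sensors, each measuring $n$ independent samples from $\mu$. We measure error by the Wasserstein distance after the best alignment:

$$\operatorname{dist}(\mu,\mu')=\min_{U\in O(N)}W_2(U_*\mu,\mu').$$

### 3.1 Result

Fix an integer $J$ and positive numbers $b_0,b_1,\dots$. Let $\mathcal P_N$ be the class of probability measures carried by some union $\bigcup_{j\le J}f_j([-1,1]^K)$, where the smooth maps $f_j:(-2,2)^K\to\mathbb R^N$ satisfy $|\partial^\alpha f_j|\le b_{|\alpha|}$ for all $\alpha$. Every probability measure on a compact smooth $K$-manifold belongs to such a class.

**Theorem 3.1** *For every $\epsilon>0$ there are $n$ and $C$, depending only on $\epsilon$, $K$, $J$ and $(b_k)$, with the following property. For all $N\ge M\ge4K+1$, $0<\rho<1$ and $S\ge C\log(2/\rho)$, there is an estimator $\widehat\mu$ such that, for every $\mu\in\mathcal P_N$,*

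$$\operatorname{dist}(\widehat\mu,\mu)\le\epsilon$$

*with probability at least $1-\rho$.*

Greater accuracy therefore costs more sensors and samples, but no more measurements per sample. If the coordinates of the manifold lie in a fixed finite-dimensional function space, as for polynomial or band-limited parametrizations, the batch size can also stay fixed.

**Theorem 3.2** *Fix a probability measure $\nu$ on a compact smooth $K$-manifold $\Theta$ and a smooth map $g:\Theta\to\mathbb R^p$. There are $n$, $C$ and $\beta>0$, depending only on $(\Theta,\nu,g)$, with the following property. For all $N\ge M\ge4K+1$ there is an estimator such that, for every $\mu=(Rg)_*\nu$ with $R\in\mathbb R^{N\times p}$ and $\|R\|\le1$, and every $0<\rho<1$,*

$$\operatorname{dist}(\widehat\mu,\mu)\le C(\rho S)^{-\beta}$$

*with probability at least $1-\rho$.*

Both estimators know the class of measures but not the projectors. The constants are not explicit, and we make no claim about running time.

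### 3.2 Proof

Keep only $4K+1$ rows of each report, so that $M=4K+1$. Multiplying each report by an independent copy of $(\Gamma\Gamma^T)^{1/2}$ produces independent copies of $\Gamma X$.

The maximum of $\mathbb E\langle Ux,x'\rangle$ over $O(N)$ is the nuclear norm of $\mathbb E\,x'x^T$. Therefore

$$\operatorname{dist}(\mu,\mu')^2=\mathbb E|x|^2+\mathbb E|x'|^2-2\sup_{\text{couplings}}\|\mathbb E\,x'x^T\|_*. \tag{6}$$

The right side also defines $\operatorname{dist}$ for measures on $\ell_2$. It is continuous under $W_2$ convergence, and it is unchanged when a linear isometry is applied to the span of either measure.

#### 3.2.1 Bounded derivatives

List the rational matrices with $M$ rows and any number of columns as $Z_1,Z_2,\dots$. Let $\phi_l(\mu)=\mathbb E\cos\langle Z_l,\Gamma X\rangle$, which is the quantity in (2). We claim that there are $L$ and $\eta>0$ such that, for all $N$ and all $\mu,\mu'\in\mathcal P_N$,

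$$\max_{l\le L}|\phi_l(\mu)-\phi_l(\mu')|\le\eta\quad\Longrightarrow\quad\operatorname{dist}(\mu,\mu')\le\epsilon. \tag{7}$$

Otherwise there are $\mu_k,\mu_k'\in\mathcal P_{N_k}$, at distance greater than $\epsilon$, with $\phi_l(\mu_k)-\phi_l(\mu_k')\to0$ for every $l$. Write $\mu_k=(f^k)_*\nu_k$, where $\nu_k$ is a measure on the disjoint union $\Theta$ of $J$ copies of $[-1,1]^K$.

Fix a dense sequence $(\theta_i)$ in $\Theta$. By Gram–Schmidt, we may embed $\mathbb R^{N_k}$ isometrically in $\ell_2$ so that $f^k(\theta_i)\in\operatorname{span}(e_1,\dots,e_i)$ for every $i$. The maps $f^k$ are uniformly bounded and uniformly Lipschitz on each cube. Along a subsequence, they converge at every $\theta_i$, and hence uniformly to a map $f:\Theta\to\ell_2$. We may also assume $\nu_k\to\nu$ weakly. Then $\mu_k\to\mu_\infty=f_*\nu$ in $W_2$.

Every derivative of the kernels $\langle f^k(\theta),f^k(\theta')\rangle$ is bounded uniformly in $k$ on the larger open cubes. By Arzelà–Ascoli, the limiting kernel extends smoothly to them. The Gram laws of $\mu_\infty$ are therefore carried by images of pairwise maps.

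Construct $\mu'_\infty$ in the same way. The two limits have equal $\phi_l$ for all $l$, so they satisfy (3) and hence condition (iii) of Lemma 1. By Lemma 3 and the first part of Section 2.2.4, they differ by a linear isometry. Then (6) gives $\operatorname{dist}(\mu_k,\mu_k')\to0$. This contradiction proves (7).

Let $n$ be the largest number of columns among $Z_1,\dots,Z_L$. By Hoeffding's inequality, $S\ge18\eta^{-2}\log(2L/\rho)$ sensors estimate all of $\phi_1(\mu),\dots,\phi_L(\mu)$ to within $\eta/3$, with probability at least $1-\rho$. From a fixed dense sequence in $\mathcal P_N$, output the first measure whose values are within $2\eta/3$ of these estimates. By (7), this proves Theorem 3.1.

#### 3.2.2 A fixed function space

The Gram entries are $g(\theta_i)^T\Sigma g(\theta_j)$, where $\Sigma=R^TR$ lies in the compact semialgebraic set $\mathcal C=\{0\preceq\Sigma\preceq I\}$. The measure $\mu$ is a linear isometric copy of $\mu_\Sigma=(\Sigma^{1/2}g)_*\nu$. Coupling through $\theta$ gives

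$$\operatorname{dist}(\mu_\Sigma,\mu_{\Sigma'})\le C\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le C\|\Sigma-\Sigma'\|^{1/2}. \tag{8}$$

Each moment $m_{l,k}(\Sigma)=\mathbb E\langle Z_l^TZ_l,G\rangle^k$ is a polynomial in $\Sigma$. By Hilbert's basis theorem, finitely many of the differences $m_{l,k}(\Sigma)-m_{l,k}(\Sigma')$ generate the same ideal as all of them. Collect the corresponding moments in a vector $m(\Sigma)$, and let $n$ be the largest batch size they use.

On the set $\mathcal E=\{(\Sigma,\Sigma')\in\mathcal C^2:m(\Sigma)=m(\Sigma')\}$, equation (3) holds for all batch sizes. So $\operatorname{dist}(\mu_\Sigma,\mu_{\Sigma'})=0$ there, by Lemma 3 and Section 2.2.4. The Łojasiewicz inequality [16] bounds the distance from any $(\Sigma,\Sigma')\in\mathcal C^2$ to $\mathcal E$ by $C|m(\Sigma)-m(\Sigma')|^a$, for some $a>0$. With (8) and the triangle inequality, this gives

$$\operatorname{dist}(\mu_\Sigma,\mu_{\Sigma'})\le C|m(\Sigma)-m(\Sigma')|^{a/2}.$$

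The statistic $\langle Z_l,\Gamma X\rangle^{2k}/(2k-1)!!$ has mean $m_{l,k}(\Sigma)$ and variance bounded independently of $N$. By Chebyshev's inequality, the sample averages estimate $m(\Sigma)$ to within $C(\rho S)^{-1/2}$ with probability at least $1-\rho$. Choosing the admissible $R$ that best fits these averages proves Theorem 3.2, with $\beta=a/4$.

## 4 Lower bounds

If the projectors were known, a single measurement per sample would determine $\mu$, by Cramér–Wold. We show that no fixed number of measurements works in all dimensions when they are unknown.

### 4.1 Result

**Theorem 4.1** *Let $K\ge2$ and $N\ge2K-1$. There are two random batches of $2K-1$ dependent points, on the same disjoint union of $K$-spheres in $\mathbb R^N$, whose Gram laws are mutually singular but whose projections have the same law for every $M\le2K-2$.*

The smallest $M$ for which Theorem 2.1 holds therefore lies between $2K-1$ and $4K+1$. The second bound applies to independent samples and batches of any size.

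**Theorem 4.2** *Let $M\ge2$ and $K=(M+1)(2M+1)$. For some $N$ there are two compact connected real-analytic $K$-manifolds in $\mathbb R^N$, with smooth positive densities, such that no rigid motion maps one manifold onto the other, but their projected batches of independent samples have the same law for every $n$.*

### 4.2 Proof

#### 4.2.1 Dependent samples

Let $n=2K-1$. Through each basis vector $e_i$, $1\le i\le n$, pass a small round $K$-sphere with tangent space $\operatorname{span}(e_i,\dots,e_{i+K-1})$, with indices taken modulo $n$.

At $(e_1,\dots,e_n)$, the differential of the Gram map sends tangent vectors $(v_i)$ to the matrix with entries $\langle v_i,e_j\rangle+\langle e_i,v_j\rangle$. For $i\ne j$, exactly one of $j-i$ and $i-j$ lies in $\{1,\dots,K-1\}$ modulo $n$. So the differential is a bijection onto $\mathrm{Sym}(n)$. Every probability measure on a small open set $O\subset\mathrm{Sym}(n)$ is therefore the Gram law of a batch on these spheres.

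Let $P$ be the constant-coefficient differential operator with $Pe^{\langle\Lambda,G\rangle}=\det(\Lambda)\,e^{\langle\Lambda,G\rangle}$. Take a real nonzero $\psi\in C_c^\infty(O)$. The Fourier transform of $P\psi$ is a nonzero multiple of $\det(\Lambda)\widehat\psi(\Lambda)$. It is not identically zero, but it vanishes at every $\Lambda$ of rank at most $2K-2$, including $\Lambda=0$.

The positive and negative parts of $P\psi$ thus have equal mass. After normalization, they are mutually singular Gram laws that satisfy condition (iii) of Lemma 1. This proves Theorem 4.1.

#### 4.2.2 Independent samples

The two manifolds will differ by an orientation that $M$ measurements cannot detect. Put $m=2M+2\ge6$, so that $\dim SO(m)=K$. We fix the following objects.

- Vectors $u=(1,\dots,1)^T$ and $v=(1,2,\dots,m)^T$. The skew matrix $\Omega=vu^T-uv^T$ has no zero entry off the diagonal.
- A diagonal matrix $T$ with distinct entries, so large that $T-uu^T-vv^T=D^2$ for a positive definite $D$.
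- A skew orthogonal matrix $J_+$, a hyperplane reflection $r$, and $J_-=rJ_+r$. The Pfaffians of $J_+$ and $J_-$ have opposite signs.

Define injective linear maps on $\mathbb R^{m\times m}$ by

$$f_\pm(h)=(hD,\ hu+J_\pm hv)\in\mathbb R^{m\times m}\oplus\mathbb R^m.$$

Let $\mathcal M_\pm=f_\pm(SO(m))$, and let $\mu_\pm$ be the images of Haar measure.

**The projections agree.** Split $\Gamma=(\Gamma_0,\Gamma_1)$ according to the two summands. The $2M$ rows of $\Gamma_1$ and $\Gamma_1J_+$ span a proper subspace of $\mathbb R^m$. Choose a hyperplane reflection $r'$ that fixes these rows, measurably in $\Gamma_1$. Put $g=r'r\in SO(m)$, and define

$$\Gamma_0'(H)=\Gamma_0(gH),\qquad\Gamma_1'=\Gamma_1r.$$

Since $g$ depends only on $\Gamma_1$, the matrix $\Gamma'=(\Gamma_0',\Gamma_1')$ is again standard Gaussian. Also $\Gamma_1g=\Gamma_1'$ and $\Gamma_1J_+g=\Gamma_1'J_-$. Hence

$$\Gamma f_+(gh)=\Gamma'f_-(h)\quad\text{for all }h.$$

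Invariance of Haar measure gives $\Gamma_*\mu_+=\Gamma'_*\mu_-$. By Lemma 1, the projected batches have the same law for every $n$.

**The manifolds are not congruent.** Expanding the square gives

$$|f_\pm(h)|^2=\langle h,Q_\pm h\rangle,\qquad Q_\pm h=hT+J_\pm h\Omega,$$

and the operators $Q_\pm$ are self-adjoint.

Suppose a rigid motion maps $\mathcal M_+$ onto $\mathcal M_-$. Both sets are compact and symmetric about the origin, so the motion is linear. Since $SO(m)$ spans $\mathbb R^{m\times m}$, it induces a linear bijection $L$ that preserves $SO(m)$ and satisfies $|f_-(Lh)|=|f_+(h)|$ for all matrices $h$.

The linear bijections that preserve $SO(m)$ form a compact group. This group contains the left and right translations, which together act irreducibly. Its invariant inner product is therefore a multiple of the Frobenius inner product. So $L$ is orthogonal and $L^{-1}Q_-L=Q_+$.

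In particular, $L$ is an isometry of the bi-invariant metric on $SO(m)$. By Cartan's theorem [17, §8.8], the isometries of a compact connected simple Lie group are generated by translations, automorphisms and inversion. The automorphisms of $SO(m)$ are the conjugations by $O(m)$. Hence $Lh=AhB$ or $Lh=Ah^TB$, with $A,B\in O(m)$ and $\det(AB)=1$.

Identify the operator $h\mapsto Y_1hY_2$ with $Y_1\otimes Y_2$, so that $Q_+=I\otimes T+J_+\otimes\Omega$. In the two cases, $L^{-1}Q_-L$ equals, respectively,

$$I\otimes BTB^T+A^TJ_-A\otimes B\Omega B^T\qquad\text{or}\qquad BTB^T\otimes I+B\Omega B^T\otimes A^TJ_-A.$$

The terms with symmetric factors must match those of $Q_+$, and so must the terms with skew factors. The second case is impossible because $T$ is not scalar.

In the first case, $BTB^T=T$, so $B$ is diagonal with entries $s_i=\pm1$. Also $B\Omega B^T$ is a multiple of $\Omega$, so $s_is_j$ is the same for all $i\ne j$. This forces $B=\pm I$. It follows that $\det A=1$ and $A^TJ_-A=J_+$, which contradicts the signs of the Pfaffians. This proves Theorem 4.2.

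## 5 Conclusion

With many independent sensors, $4K+1$ measurements per sample determine a compact smooth manifold and its sampling distribution up to an orthogonal map, even though no projector is known. This count is optimal up to a factor of about two when batches may be dependent. For independent samples, we have only located the threshold between order $\sqrt K$ and $4K+1$. Explicit rates, efficient algorithms and manifolds of finite smoothness remain open.

## References

[1] C. Hegde, M. B. Wakin and R. G. Baraniuk. Random projections for manifold learning: proofs and analysis. Technical report, 2007.

[2] R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 9:51–77, 2009.

[3] K. L. Clarkson. Tighter bounds for random projections of manifolds. In *Proc. Symp. Computational Geometry*, 39–48, 2008.

[4] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.*, 39:67–109, 2015.

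[5] M. Iwen, B. Schmidt and A. Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$. arXiv:2105.13512, 2021.

[6] J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *J. Mach. Learn. Res.*, 24, 2023.

[7] V. M. Panaretos. On random tomography with unobservable projection angles. *Ann. Statist.*, 37:3272–3306, 2009.

[8] S. Basu and Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.*, 9:1094–1106, 2000.

[9] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 66, 2023.

[10] J. Curry, S. Mukherjee and K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. *Trans. Amer. Math. Soc. Ser. B*, 9, 2022.

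[11] S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.*, 39:209–214, 1968.

[12] E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 24:386–407, 2018.

[13] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[14] K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020.

[15] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*, Chapter 3½. Birkhäuser, 1999.

[16] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

[17] J. A. Wolf. *Spaces of Constant Curvature*, 6th edition. AMS Chelsea, 2011.
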